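# A Simple Work-Efficient and Sublinear-Time Algorithm for the GAP Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GAP recurrence computes edit distance with arbitrary gap costs. In 2019, Tang answered a question of Galil and Park by solving it in $O(n^3)$ work and $O(n^{3/4}\log n)$ parallel time, with $O(n^3)$ space and $O(n^3/B)$ cache misses. His proof embeds the closure method in a recursive Nested Dataflow schedule. We give a short proof that needs neither matrix squaring nor dataflow scheduling. The algorithm is seven lines of loops, and its correctness follows from cutting a shortest path at one vertex. As in Tang's theorem, the two sequence lengths are $\Theta(n)$, and each cost is computable in constant time without memory access. We obtain the same work and cache bounds, with the time improved to $O(n^{2/3}\log n)$ and the space to $O(n^{8/3})$.

**Keywords:** dynamic programming, GAP problem, work-time model, cache-oblivious algorithm

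## I. Introduction

A dynamic programming (DP) algorithm fills in a table whose entries depend on earlier entries. If the dependencies form chains of length $n$, direct evaluation takes $\Omega(n)$ time on any number of processors. Going faster requires precomputing the effect of pieces of these chains. The difficulty is to do so without increasing the total work.

Two lines of research have addressed the GAP problem. Galil and Park [2] reached $O(\sqrt n\log n)$ time by the closure method, at a cost of $O(n^4)$ work, and asked whether this could be improved. Chowdhury and Ramachandran [4] gave a cache-oblivious recursion with $O(n^3)$ work but superlinear time. Tang [1] joined the two. He rescheduled the recursion by the Nested Dataflow (ND) method [5] and ran Galil and Park's algorithm at its base cases. This gave $O(n^3)$ work and sublinear time together [1, Theorem 13]. We know of no other proof of that theorem.

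**Problem:** Let $w$, $w'$ and $s$ be real-valued functions, each computable in $O(1)$ time without memory access, and let $m=\Theta(n)$. Set $D[0,0]=0$. For all other $0\le i\le m$ and $0\le j\le n$, compute

$$
D[i,j]=\min\begin{cases}
D[i-1,j-1]+s_{ij}\\
\min_{0\le q<j}\{D[i,q]+w(q,j)\}\\
\min_{0\le p<i}\{D[p,j]+w'(p,i)\}.
\end{cases}\tag{1}
$$

Terms with a negative index are omitted, and an empty minimum is $+\infty$. This is the *GAP problem* [2], [3]. The costs may have either sign and need not be convex or concave.

**Our Results (Fig. 1):**

1. We prove Tang's theorem from scratch, using only serial loops, parallel loops and parallel minima.
2. The same proof improves its time and space bounds by polynomial factors (Theorem 4).

| Algorithm | Work ($T_1$) | Time ($T_\infty$) | Space | Cache ($Q_1$) |
|---|---|---|---|---|
| Galil and Park [2] | $O(n^4)$ | $O(\sqrt n\log n)$ | $O(n^4)$ | $O(n^4/B)$ |
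| Chowdhury and Ramachandran [4] | $O(n^3)$ | $O(n^{\log_2 3})$ | $O(n^2)$ | $O(n^3/(B\sqrt M))$ |
| Tang [1, Theorem 11] | $O(n^3)$ | $O(n\log n)$ | $O(n^2)$ | $O(n^3/(B\sqrt M))$ |
| Tang [1, Theorem 13] | $O(n^3)$ | $O(n^{3/4}\log n)$ | $O(n^3)$ | $O(n^3/B)$ |
| **Theorem 4** | $O(n^3)$ | $O(n^{2/3}\log n)$ | $O(n^{8/3})$ | $O(n^3/B)$ |

*Fig. 1: Bounds for the GAP problem. The earlier bounds are as reported in [1].*

## II. Theoretical Models

We use the models of [1].

**Parallel Model:** In the work-time model [6], the *work* $T_1$ is the number of operations, and the *time* $T_\infty$ is the length of the longest chain of dependent operations. Arithmetic operations have unit cost. Concurrent reads are allowed and concurrent writes are not. As in [1], a GAP algorithm is *work-efficient* if its work is $O(n^3)$, the cost of evaluating (1) term by term.

Parallel loops and minima are executed by halving the index range and forking on the two halves. A minimum of $t$ terms thus takes $O(t)$ work, $O(\log t)$ time and $O(t)$ temporary space. Our space bound counts the temporaries of all tasks that can be active together.

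**Memory Model:** The ideal cache [7] holds $M$ words in lines of $B$ words, replaces lines optimally, and is tall: $M=\Omega(B^2)$. The *cache complexity* $Q_1$ is the number of misses in a serial execution. Ours runs the left half of each fork first, using an ordinary call stack. As is customary, we write $O(W/B)$ for $O(1+W/B)$.

We need only the usual bound for scanning, in the following form. A *cursor* is a pointer through which memory is accessed. Its *travel* is the sum of the distances between the consecutive addresses it accesses.

**Lemma 1.** *If a serial computation of $W$ operations accesses memory through $O(1)$ cursors of total travel $O(W)$, then it incurs $O(W/B)$ cache misses.*

*Proof.* The claim is trivial if $B$ is below a fixed constant. Otherwise the tall cache has room for three lines per cursor. Whenever a cursor leaves its three lines, replace them by its current line and the two adjacent ones. The cursor must travel at least $B$ words before this happens again. Optimal replacement does no worse than this policy. ∎

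## III. A Work-Efficient and Sublinear-Time GAP Algorithm

**Organization:** Section III-A recalls the shortest-path view of Galil and Park and derives three identities. Section III-B evaluates them in parallel. Section III-C counts cache misses and concludes with the main theorem.

### A. Shortest Paths and Tiles

Let $v$ be the least integer with $v^3>\max(m,n)$. Enlarge the table to side $v^3$, setting all new costs to zero. This preserves the original entries and changes the side by only a constant factor. From now on, the table is $n\times n$ with indices $0,\dots,n-1$, and

$$n=v^3.$$

Form a directed acyclic graph on the cells, with one edge for each term of (1). The edges into $(i,j)$ come from $(i-1,j-1)$, from $(i,q)$ for $q<j$, and from $(p,j)$ for $p<i$. Their weights are $s_{ij}$, $w(q,j)$ and $w'(p,i)$, respectively.

Write $c(x,z)$ for the weight of an edge $x\to z$. Write $d(x,y)$ for the least weight of a path from $x$ to $y$, or $+\infty$ if there is none. With $o=(0,0)$, grouping paths by their last edge shows that $d(o,\cdot)$ satisfies (1). Hence $D[y]=d(o,y)$.

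Cut the table into $v^4$ *tiles* of size $v\times v$:

$$T_{ab}=\{(i,j):\lfloor i/v\rfloor=a,\ \lfloor j/v\rfloor=b\},\qquad 0\le a,b<v^2 .$$

The *rank* of $T_{ab}$ is $a+b$. No edge decreases a coordinate, so **an edge between different tiles leads to a larger rank**. In particular, a path that leaves a tile never returns to it.

For a cell $x\neq o$ in a tile $T$, define the cost of entering $T$ at $x$ by

$$E[x]=\min\{D[u]+c(u,x): u\to x,\ u\notin T\},\tag{2}$$

and put $E[o]=0$.

**Lemma 2.** *Let $y$ be a cell of a tile $T$. Then $d(y,y)=0$, and*

$$d(x,y)=\min\{c(x,z)+d(z,y): x\to z,\ z\in T\}\quad\text{for } x\in T\setminus\{y\},\tag{3}$$

$$D[y]=\min\{E[x]+d(x,y): x\in T\}.\tag{4}$$

*Proof.* A path from $x\in T$ to $y$ stays in $T$. Grouping such paths by their first edge gives (3).

Every finite term in (4) is the weight of a path from $o$ to $y$, so it is at least $D[y]$. Conversely, cut a shortest path from $o$ to $y$ at its first vertex $x$ in $T$. The part up to $x$ weighs at least $E[x]$, and the remainder weighs at least $d(x,y)$. ∎

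### B. The Algorithm

The algorithm in Fig. 2 evaluates (3), (2) and (4) as written, computing each minimum in parallel.

```
TILED-GAP
1  parallel for each tile T and each y in T
2      for each x in T, in reverse row-major order
3          compute d(x,y) by (3), or set it to 0 if x = y
4  for k = 0 to 2v^2 - 2
5      parallel for each tile T of rank k
6          parallel for each x in T: compute E[x] by (2), or set it to 0 if x = o
7          parallel for each y in T: compute D[y] by (4)
```

*Fig. 2: The algorithm. We call an iteration of line 4 a round.*

**Lemma 3.** *TILED-GAP solves (1) in $O(n^3)$ work, $O(n^{2/3}\log n)$ time and $O(n^{8/3})$ space.*

*Proof.* Each value is written once, and is read only after it has been written:

- Line 3 reads $d(z,y)$ for cells $z$ that follow $x$ in row-major order.
- Line 6 reads $D$ in tiles of smaller rank.
- Line 7 reads the results of lines 3 and 6 for its own tile.

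So there are no concurrent writes, and the output is correct by Lemma 2. The costs are as follows.

| Line | Values computed | Terms per minimum | Consecutive stages |
|---|---|---|---|
| 3 | $n^2v^2$ | $<2v$ | $v^2$ |
| 6 | $n^2$ | $<2n$ | $<2v^2$ |
| 7 | $n^2$ | $v^2$ | $<2v^2$ |

The work is $O(n^2v^3+n^3+n^2v^2)=O(n^3)$. Each stage takes $O(\log n)$ time, including forking, so the total time is $O(v^2\log n)$.

The stored values occupy $O(n^2v^2)=O(v^8)$ words. The minima active at any moment are either at most $n^2$ minima of $O(v)$ terms, in line 3, or at most $v^4$ minima of $O(n)$ terms, in a round. Their temporaries take $O(v^7)$ words. The space is therefore $O(v^8)=O(n^{8/3})$. ∎

### C. Cache Bound and Main Theorem

**Theorem 4.** *Let $m=\Theta(n)$, and let $w,w',s$ be computable in $O(1)$ time without memory access. There is a deterministic cache-oblivious algorithm that solves (1) in $O(n^{2/3}\log n)$ time, $O(n^3)$ work and $O(n^{8/3})$ space, with $O(n^3/B)$ cache misses.*

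*Proof.* By Lemmas 1 and 3, it suffices to lay out the data of TILED-GAP so that $O(1)$ cursors travel $O(n^3)$ in total.

*Layout.* Keep two copies of $D$, one by rows and one by columns. Do the same for each $v\times v$ table $d(\cdot,y)$. Give each tile a record holding its $v^2$ values of $E$, followed by its $v^2$ tables $d(\cdot,y)$ in row-major order of $y$. Place the record of $T_{ab}$ in slot $(a+b)v^2+a$ of a single array. This array has $O(v^4)$ slots of $O(v^4)$ words each, so the bounds of Lemma 3 still hold.

The serial execution takes the tiles in slot order, skipping empty slots. In lines 1, 6 and 7 it takes the cells of a tile in row-major order. The travel has four parts.

1. *Passes over a tile.* Each execution of lines 2–3 runs through the $v^2$ cells of a tile in a table of side $\ell=v$. Each execution of line 6 or 7 does so in $D$, which has side $\ell=n$. At each cell, a pass at most scans part of the cell's row, scans part of its column, reads one diagonal neighbour and writes the cell. With one cursor per copy, this costs $O(\ell)$ travel. Moving to the next cell also costs $O(\ell)$, apart from $v-1$ changes of row that cost $O(\ell v)$ each. A pass therefore costs $O(\ell v^2)$. There are $n^2$ passes with $\ell=v$ and $2n^2/v^2$ with $\ell=n$, for a total of $O(n^3)$.

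2. *Other accesses to a record.* Line 6 writes the tile's values of $E$ in order. For each $y$, line 7 scans these values and one copy of $d(\cdot,y)$, using two cursors. The total is $O(n^2v^2)$.

3. *Moves between passes and between tables.* The records and their tables are visited in address order, once in lines 1–3 and once in lines 4–7. This costs $O(v^8)$. The cursors in $D$ move $O(nv)$ between consecutive passes of a round and $O(n^2)$ between rounds. This costs $O(v^4\cdot nv+v^2\cdot n^2)=O(v^8)$.

4. *The call stack.* Its cursor moves $O(1)$ per operation.

Each part is $O(n^3)=O(v^9)$. Neither the algorithm nor the layout refers to $M$ or $B$. ∎

**Discussions:** Each bound of Theorem 4 is at least as strong as the corresponding bound of [1, Theorem 13], under the same assumptions. Tang's proof goes through matrix squaring, a square decomposition, Galil and Park's algorithm, and the ND recursion with its fire rules. None of these is used above.

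The outline of precomputing distances within tiles and then sweeping the tiles by antidiagonals is Galil and Park's (see the account in [1, Theorem 9]). Two changes make it work-efficient.

- Their sweep spends $O(n^2)$ work per cell. Equation (2) examines only the $O(n)$ edges that actually enter the cell.
- They compute the distances within a tile in polylogarithmic time and $O(v^6)$ work. That speed is unnecessary, since the sweep takes about $n/v$ rounds anyway. Running the ordinary DP once per target costs $O(v^5)$ work per tile and $v^2$ stages.

The choice $v=n^{1/3}$ both balances $v^2$ against $n/v$ and keeps the precomputation within $O(n^3)$ work.

## IV. Conclusion and Related Works

**Concluding Remarks:** A work-efficient and sublinear-time GAP algorithm needs only one level of tiles and ordinary fork-join parallelism. The tiles first compute their internal distances independently. Each antidiagonal of tiles is then completed by two batches of minima.

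**Open Problem:** Tang [1] asks whether sublinear time and $O(n^3)$ work can be combined with optimal space and cache bounds. Theorem 4 lowers the space but does not settle this question. It would also be interesting to reach Galil and Park's $O(\sqrt n\log n)$ time with $O(n^3)$ work.

**Related Works:** Separating the updates inside a block from those that come from outside is central to the recursion of Chowdhury and Ramachandran [4], and hence to [1]. Keeping $D$ both by rows and by columns appears in Blelloch and Gu [8], who improve the $O(n^3/(B\sqrt M))$ cache bound for GAP. Precomputing distances within tiles is the $(\min,+)$ analogue of inverting the diagonal blocks of a triangular system in advance. Wicky, Solomonik and Hoefler [9], among others, use that device to reduce synchronization.

For convex or concave gap costs, Ding, Gu and Sun [10] achieve $O(mn\log n)$ work, with a time bound that depends on the instance. There are also recent parallel shortest-path algorithms for general directed graphs [11], [12]. They are considerably more involved, and their work bounds exceed the number of edges by at least polylogarithmic factors, so they do not yield the $O(n^3)$ bound proved here.
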